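# Routing Away Prompt Interference: How Many Experts Reconcile Pass@k with Pass@1?

Claude

*Autonomous unpublished manuscript*

## Abstract

A pass@$k$ gradient step can lower pass@1. Barakat et al. trace this conflict to prompt interference, which would disappear if every prompt had its own copy of the parameters. We ask how many copies, or *experts*, are needed at a given checkpoint.

For $n$ equally likely prompts with gradients of equal norm, $3+\log_2 n$ experts suffice, in any dimension and for all $k$ at once. To first order, each unit of pass@$k$ gain then brings at least $1/(2k)$ units of pass@1 gain, which is half of what private parameters guarantee. For arbitrary prompt distributions, the worst-case conflict left by $M$ experts decays as $2^{-\Theta(M)}$. We determine the required number of experts up to absolute constants, jointly in the dimension, the number of prompts and $k$. Logarithmically many experts can also remove the conflict between every pair of sampling budgets.

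## 1 Introduction

**Pass@$k$ and pass@1 can conflict.** Methods that optimize the probability of success within $k$ attempts sometimes lose single-attempt accuracy [2, 3]. Barakat, Chakraborty, Pahwa and Bedi [1] explain why. The two objectives have parallel gradients on each prompt, but they weight the prompts differently. When different prompts pull shared parameters in opposing directions, the two population gradients can have a negative inner product.

**Between shared and private parameters.** The conflict needs sharing, since it cannot occur with one adapter per prompt. An intermediate design keeps $M$ adapters and routes each prompt to one of them.

**Why many experts seem necessary.** A sufficient condition for the absence of conflict is that no two prompts interfere negatively [1, Proposition E.1]. Enforcing it within each expert is expensive. If the $n$ gradients form a regular simplex, every pair interferes and $n$ experts are required. A theorem on correlation clustering [4] implies that $d+1$ experts remove the conflict in parameter dimension $d$. For language models, where $d\gg n$, this is again no better than one expert per prompt.

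**Open question.**

> *Among how many experts must the prompts be divided before a pass@$k$ update stops hurting pass@1?*

**Key insight.** Negative pairs need not be separated. Give the first expert the set of prompts whose summed gradient is longest, and repeat on the remaining prompts. No reweighting can turn such a set against its own sum. Moreover, each later sum points strongly against all earlier ones, which forces their lengths to decay like $2^{-j}$ in every dimension.

The contributions are as follows.

- **Exponential decay.** With $M$ experts, the conflict is at most $k4^{2-M}$ in natural units. On finite prompt sets, logarithmically many experts remove it exactly (Theorem 4.1).
- **Matching lower bounds.** In the equal-norm setting, the worst-case number of experts is $\Theta(1+\min\{d,\log n,(k-1)\Delta\})$, where $\Delta$ measures the spread of prompt difficulty (Corollary 4.3).
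- **Guaranteed pass@1 gain.** A further factor $O(1/\epsilon)$ in the number of experts recovers a $1-\epsilon$ fraction of the guarantee for private parameters (Theorem 4.5).
- **All budgets at once.** One routing of logarithmic size makes every two pass@$k$ gradients form an acute angle (Theorem 4.6).
- **Computation and limits.** A logarithmic routing that protects pass@1 can be found in polynomial time. In general it must depend on the gradients and on the checkpoint (Propositions 4.7 and 4.8).

**Relation to task grouping.** Assigning tasks or tokens to experts according to their gradients is an established technique [6, 7, 8]. Our subject is the number of experts it needs. We know of no earlier general bound below $\min\{n,d+1\}$. Appendix A discusses related work, and Appendix C contains the proofs.

## 2 Preliminaries

**Pass@$k$ gradients.** Prompts $x\in\mathcal X$ have distribution $\mathcal D$. The policy $\pi_\theta$, with $\theta\in\mathbb R^d$, solves $x$ with probability $p_\theta(x)$. Pass@$k$ is $J_k(\theta)=\mathbb E[1-(1-p_\theta(x))^k]$. Fix a checkpoint $\theta$ and put
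$$g(x)=\nabla p_\theta(x),\qquad w_k(x)=k(1-p_\theta(x))^{k-1}\in[0,k].$$
We assume that $\mathbb E\|g\|<\infty$ and that gradients commute with expectations. All sets are measurable. For $S\subseteq\mathcal X$, define
$$v^k(S)=\mathbb E[w_k\,g\,\mathbf 1_S],\qquad v(S)=v^1(S).$$
Thus $\nabla J_k(\theta)=v^k(\mathcal X)$.

**Routed policies.** A *routing* to $M$ experts is a partition $S_1,\dots,S_M$ of $\mathcal X$, with empty parts allowed. Prompts in $S_j$ are answered by $\pi_{\theta_j}$. Let $\bar J_k(\Theta)$ be the pass@$k$ of this policy, where $\Theta=(\theta_1,\dots,\theta_M)$.

All experts start at the checkpoint, so $\Theta_0=(\theta,\dots,\theta)$. The quantities of interest are
$$\Gamma_{k,m}:=\langle\nabla\bar J_k(\Theta_0),\nabla\bar J_m(\Theta_0)\rangle=\sum_j\langle v^k(S_j),v^m(S_j)\rangle .$$
A small pass@$k$ step changes pass@$m$ at rate $\Gamma_{k,m}$. The two objectives *conflict* if this rate is negative.

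**Radius and dynamic range.** The *radius* of a set is
$$h(S)=\sup_{T\subseteq S}\|v(T)\|,\qquad H=h(\mathcal X)\le\mathbb E\|g\|.$$
It is monotone and subadditive. For disjoint $T_1,\dots,T_m\subseteq S$, every signed sum $\sum_i\pm v(T_i)$ has norm at most $2h(S)$. Averaging the squared norm over the signs gives
$$\sum_i\|v(T_i)\|^2\le4h(S)^2.\tag{1}$$

When $\mathcal X$ is finite, put $z_x=\mathcal D(x)g(x)$. Prompts with $z_x=0$ can be routed anywhere, so we ignore them and assume that some prompt remains. Define
$$\zeta=\min_x\|z_x\|,\qquad\Lambda=H/\zeta\ge1.$$
For $n$ equally likely prompts, $\Lambda\le n\max\|g\|/\min\|g\|$. In particular, $\Lambda\le n$ when the gradient norms are equal.

## 3 Coherent Prompt Groups

With one expert per prompt, $\Gamma_{k,1}=\sum_xw_k(x)\|z_x\|^2$ and $\Gamma_{k,k}=\sum_xw_k(x)^2\|z_x\|^2$. Hence $\Gamma_{k,1}\ge\Gamma_{k,k}/k$. No routing can guarantee a better exchange rate, as a single prompt with $p_\theta(x)\to0$ shows. The following definition measures how much of this rate a shared expert keeps.

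**Definition 3.1 (Coherence).** For $\alpha\in[0,1]$, a set $S$ is *$\alpha$-coherent* if
$$\langle v(T),v(S)\rangle\ge\alpha\|v(T)\|^2\qquad\text{for all }T\subseteq S.$$

A set is $0$-coherent exactly when $\langle g(x),v(S)\rangle\ge0$ almost everywhere on $S$. In the language of [1], all agreement scores computed within $S$ are nonnegative. A coherent set may still contain many negatively interfering pairs.

**Proposition 3.2 (Coherence excludes conflict).** If $S$ is $\alpha$-coherent, then for every $k$,
$$\langle v^k(S),v(S)\rangle\ge\frac\alpha k\|v^k(S)\|^2 .$$
Moreover, $S$ is $\frac12$-coherent if and only if $\|v(S)\|=h(S)$.

So a subset with the longest sum is always $\frac12$-coherent. The next lemma shows that few such subsets exhaust the prompts.

**Lemma 3.3 (Geometric decay).** Let $c>0$. Suppose that $\langle u_i,u_j\rangle\le-c\|u_j\|^2$ whenever $i<j$. Then for all $j\ge1$,
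$$\|u_j\|\le c^{-1}(1+2c)^{2-j}\|u_1\|.$$

## 4 Removing the Pass@k and Pass@1 Conflict

### 4.1 Peeling: Exponential decay of conflict

Set $R_1=\mathcal X$. For $j=1,2,\dots$, choose $S_j\subseteq R_j$ with $\|v(S_j)\|=h(R_j)$, and set $R_{j+1}=R_j\setminus S_j$. The *peeling routing* with $M$ experts is $S_1,\dots,S_{M-1},R_M$. Each $S_j$ can be chosen by one linear test on $g(x)$. The routing does not depend on $k$.

**Theorem 4.1 (Peeling).** Let $M\ge2$. For every prompt distribution, the peeling routing has the following properties.

(i) If $0\le\underline w\le w_k(x)\le\overline w$ for all $x$, then
$$\Gamma_{k,1}\ge(\underline w-4^{2-M}\,\overline w)H^2.$$
In particular, $\Gamma_{k,1}\ge-k4^{2-M}H^2$ for every $k$.

(ii) Suppose that $M\ge d+1$, or that $\mathcal X$ is finite and $M>2+\log_2\Lambda$. Then every group is $\frac12$-coherent, and
$$\Gamma_{k,1}\ge\frac1{2k}\Gamma_{k,k}\qquad\text{for every }k.$$

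**Discussion.** The training experiment in [1] has 2,000 prompts and about 2.6 million trainable parameters, so $\min\{n,d+1\}=2{,}000$. For a problem of this size, part (ii) needs at most 23 experts, even if the gradient norms vary by a factor of 1,000. Without any condition on the norms, 12 experts leave a conflict below $10^{-6}kH^2$.

### 4.2 Lower bounds and threshold in $k$

The lower bounds hold for two-response logistic policies. They also apply to *soft* routings, which send each prompt to a random expert with fixed probabilities.

**Theorem 4.2 (Unavoidable conflict).** Let $k\ge2$ and $M\ge1$. There are instances with equally likely prompts and unit gradients such that, respectively:

(i) $n\le2^{7M}$, $d=2M$, and every routing to $M$ experts has $\Gamma_{k,1}\le-k2^{-12M-1}H^2$;

(ii) $d=M$, and every routing to $M$ experts has $\Gamma_{k,1}<0$.

The worst-case conflict is therefore $k2^{-\Theta(M)}H^2$. In terms of the dimension alone, exactly $d+1$ experts are needed, already for pass@2.

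For $0<p_-\le p_+<1$, put
$$\Delta=\log\frac{1-p_-}{1-p_+}.$$
A logarithmic ratio of the same form governs the threshold $k^\star$ in [1, Proposition 4.5].

**Corollary 4.3 (Number of experts).** Fix $k\ge2$. Consider instances with at most $n$ equally likely prompts, gradients of equal norm in $\mathbb R^d$, and success probabilities in $[p_-,p_+]$. Let $M^\star$ be the least number of experts with which each instance has a routing satisfying $\Gamma_{k,1}\ge0$. Then, with absolute constants,
$$M^\star=\Theta\big(1+\min\{d,\ \log n,\ (k-1)\Delta\}\big).$$

The cost of protecting pass@1 thus grows linearly in $k$ until it saturates at order $\min\{d,\log n\}$.

### 4.3 Pass@1 improvement under pass@$k$ updates

For finite steps we use the regularity assumption of [1]. It requires that, for all $x$ and $\theta$, with $y\sim\pi_\theta(\cdot|x)$,
$$\mathbb E_y\|\nabla\log\pi_\theta(y|x)\|^2\le G^2,\qquad \mathbb E_y\|\nabla^2\log\pi_\theta(y|x)\|\le F.$$
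By [1, Lemma F.1], pass@$k$ is then $L_k$-smooth for every prompt distribution, with $L_k=k^2G^2+kF$.

**Proposition 4.4 (Both metrics improve).** Under this assumption, consider a routing to $M$ groups that are $\frac12$-coherent. Let $\Theta^+=\Theta_0+\eta\nabla\bar J_k(\Theta_0)$ with $0<\eta\le1/(2L_k)$. Then
$$\bar J_k(\Theta^+)-J_k(\theta)\ge\frac{3\eta}{4M}\|\nabla J_k(\theta)\|^2,$$
$$\bar J_1(\Theta^+)-J_1(\theta)\ge\frac1{5k}\big(\bar J_k(\Theta^+)-J_k(\theta)\big).$$

The first-order exchange rate can be brought arbitrarily close to that of private parameters.

**Theorem 4.5 (Nearly private exchange rate).** Let $\mathcal X$ be finite and $0<\epsilon\le\frac12$. There is a routing to at most $1+5\epsilon^{-1}\log(2\Lambda)$ groups that are $(1-\epsilon)$-coherent. It satisfies
$$\Gamma_{k,1}\ge\frac{1-\epsilon}k\,\Gamma_{k,k}\qquad\text{for every }k.$$
Conversely, for each $L\ge2$, some instance with $\Lambda\le\epsilon^{-1/2}(1+2\epsilon)^{L-1}$ needs $L$ such groups. For $\epsilon=\frac12$, this instance has $\Lambda=2^{L-1}$.

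In particular, the peeling bound of $3+\log_2\Lambda$ groups that are $\frac12$-coherent is sharp up to an additive 2.

### 4.4 Conflict between arbitrary budgets

Protecting pass@1 does not by itself prevent pass@8 from conflicting with pass@64. Combining peeling with the difficulty order removes all these conflicts for a constant factor more experts.

**Theorem 4.6 (All budgets at once).** Every finite instance has a routing to $O(\log(2\Lambda))$ groups, all $\frac12$-coherent, such that
$$\Gamma_{k,m}>0\qquad\text{for all }k,m\ge1.$$

Theorem 4.2(i) shows that this order is optimal.

### 4.5 Computing a routing, and its limits

Peeling solves a combinatorial maximization at each step. This can be avoided if we only want to exclude conflict with pass@1.

**Proposition 4.7 (Polynomial time).** Given the Gram matrix of $z_1,\dots,z_n$, a routing to $O(\log(2\Lambda))$ groups that are $0$-coherent can be computed with $\operatorname{poly}(n)$ arithmetic operations. It has $\Gamma_{k,1}\ge0$ for all $k$.

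Three natural strengthenings of our results are false.

**Proposition 4.8 (Limits of routing).**

(i) *Difficulty alone is insufficient.* Let $k\ge2$. Every deterministic rule that routes to $M$ experts using only prompt masses and success probabilities has an instance with $\Gamma_{k,1}\le-kH^2/(4(M+2)^2)<0$.

(ii) *The bound $d+1$ does not extend to all budgets.* Over finite instances in dimension $d$, the worst-case number of experts needed to make $\Gamma_{k,m}\ge0$ for all $k,m$ is $2^{(1/2+o(1))d}$.

(iii) *The checkpoint matters.* Let $p_\theta(x)=\sigma(\theta^\top\psi_x)$ on $n\ge3$ prompts of positive mass, where $\sigma$ is the sigmoid and any three features are linearly independent. Fix $k\ge2$. A routing has $\Gamma_{k,1}\ge0$ at every checkpoint if and only if $\langle\psi_x,\psi_y\rangle\ge0$ whenever $x$ and $y$ share an expert. For regular simplex features with $n\ge4$, this requires $n$ experts.

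> **Practical implications.**
>
> (i) *Measure agreement with the group.* The fraction of negative pairs says little about the number of adapters needed.
>
> (ii) *Route by gradients.* Difficulty bins reduce the worst-case conflict at best polynomially in $M$. Gradient-based routing reduces it exponentially.
>
> (iii) *Subset diagnostics can hide conflict.* Every finite benchmark splits into at most $3+\log_2\Lambda$ subsets, none of which shows a conflict with its own pass@1 for any $k$.

## 5 Conclusion and Future Work

At any checkpoint, logarithmically many experts remove the conflict between pass@$k$ and pass@1, and this many can be necessary. The objective stays unchanged, and negatively interfering prompts may continue to share parameters.

It remains open how often the routing must change along an actual training trajectory, and when it can be predicted from prompt text. The exact base of the exponential decay, which lies between $4$ and $2^{12}$, is also open.

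## A Related Work

**Pass@$k$ and interference.** The conflict mechanism, the agreement score and the smoothness bound come from [1]. Qu et al. [10] study interference between easy and hard problems. Davis and Recht [11] show that several other post-training methods also reweight the per-prompt gradients. Proposition 3.2 and Theorem 4.1 use only that the weights are nonnegative and bounded, so they extend to such reweightings.

**Gradient-based grouping.** Fifty et al. [6] group tasks by the effect of one task's gradient step on another's loss. Yang et al. [7] train a router to move away tokens whose gradients disagree with their expert's average gradient. With threshold zero, their target is our $0$-coherence. Li et al. [8] use a load-normalized sum of squared group gradients as a routing objective. Gradient surgery [9] instead keeps one model and modifies its update.

**Vector partitions.** The closest mathematical result is [4, Theorem 1], which is related to Newman's work [5]. For finitely many vectors in $\mathbb R^d$, some partition maximizing $\sum_j\|v(S_j)\|^2$ has at most $d+1$ parts. These parts are $1$-coherent, because splitting one cannot increase the objective. The upper bound $d+1$ is therefore essentially known, and we prove it by the same count of obtuse vectors. That objective cannot give a logarithmic bound, since on a regular simplex its maximizer consists of singletons.

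Deriving inner-product inequalities from a longest sum is the idea of Bang's lemma [12]. Greedy extraction is also used in the cut decompositions of Frieze and Kannan [13], and $H^2$ is the cut norm of the interference kernel. To our knowledge, the exponential decay, the logarithmic partitions and the lower bounds proved here are new.

## B Limitations

The guarantees concern one checkpoint and one population-gradient step, as do the conflict results of [1]. They do not imply that pass@1 increases throughout training with a fixed routing.

The routings use exact gradients, which require a verifier. They apply most directly to a fixed prompt pool, and we prove no generalization bound for a learned router.

Proposition 3.2 holds group by group and so permits a different step size for each expert. Theorem 4.1(i) and the positivity in Theorem 4.6 use a common step size. Polynomial running time is proved only for $0$-coherence. We report no experiments.

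## C Proofs

We use two elementary identities. For $T\subseteq S$ and vectors $a,b$,
$$2\langle v(T),v(S)\rangle-\|v(T)\|^2=\|v(S)\|^2-\|v(S\setminus T)\|^2,\tag{2}$$
$$\langle a,b\rangle=\Big\|\frac{a+b}2\Big\|^2-\frac14\|b-a\|^2.\tag{3}$$

Any finite list of success probabilities $p_x\in(0,1)$ and gradients $g(x)$ is realized at $\theta=0$ by a logistic policy. Take
$$p_\theta(x)=\sigma(b_x+\theta^\top\psi_x),\qquad\sigma(b_x)=p_x,\qquad\psi_x=\frac{g(x)}{p_x(1-p_x)},$$
where the base logits $b_x$ are frozen. We therefore specify instances by their masses, success probabilities and gradients.

### C.1 Proof of Proposition 3.2: Coherence excludes conflict

Let $T_t=\{x\in S:w_k(x)>kt\}$. By Fubini's theorem, $v^k(S)=k\int_0^1v(T_t)\,dt$. Coherence and Jensen's inequality give
$$\langle v^k(S),v(S)\rangle\ge\alpha k\int_0^1\|v(T_t)\|^2dt\ge\frac\alpha k\|v^k(S)\|^2.$$
The characterization of $\frac12$-coherence follows from (2). ∎

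### C.2 Proof of Lemma 3.3: Geometric decay

The case $j=1$ is immediate. Define $U_1=u_1$ and
$$U_j=\frac{U_{j-1}+2c\,u_j}{1+2c}\qquad(j\ge2).$$
Since $U_{j-1}$ is a convex combination of $u_1,\dots,u_{j-1}$, we have $\langle U_{j-1},u_j\rangle\le-c\|u_j\|^2$. By Cauchy–Schwarz, $c\|u_j\|\le\|U_{j-1}\|$. Also,
$$\|U_{j-1}+2cu_j\|^2=\|U_{j-1}\|^2+4c\langle U_{j-1},u_j\rangle+4c^2\|u_j\|^2\le\|U_{j-1}\|^2.$$
Thus $\|U_j\|\le\|U_{j-1}\|/(1+2c)$. Induction gives $\|U_{j-1}\|\le(1+2c)^{2-j}\|u_1\|$, and the claim follows. ∎

### C.3 Proof of Theorem 4.1: Peeling

**Step 1: Longest sums exist.** Exchanging suprema gives
$$h(R)=\sup_{\|e\|=1}\mathbb E[\langle g,e\rangle_+\mathbf 1_R].$$
The expectation is continuous in $e$, so some $e$ attains the supremum. The set $S=\{x\in R:\langle g(x),e\rangle\ge0\}$ then satisfies $\|v(S)\|=h(R)$. Any subset of $R$ with this property is $\frac12$-coherent, by Proposition 3.2.

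**Step 2: The radii decay.** Put $u_j=v(S_j)$ and $r_j=\|u_j\|=h(R_j)$. For $i<j$, the sets $S_i$ and $S_j$ are disjoint subsets of $R_i$. Hence $\|u_i+u_j\|\le\|u_i\|$, that is,
$$\langle u_i,u_j\rangle\le-\tfrac12r_j^2.\tag{4}$$
Lemma 3.3 with $c=\frac12$ yields
$$r_j\le2^{3-j}H.\tag{5}$$

**Step 3: Part (i).** Since $\langle g,u_1\rangle\ge0$ almost everywhere on $S_1$, this group contributes at least $\underline wH^2$ to $\Gamma_{k,1}$. The groups $S_2,\dots,S_{M-1}$ contribute nonnegatively.

For $T\subseteq R_M$, identity (3) gives $\langle v(T),v(R_M)\rangle\ge-r_M^2/4$. Apply this to $T=R_M\cap\{w_k>t\}$ and integrate over $t\in[0,\overline w]$. The last group contributes at least $-\overline w\,r_M^2/4$. By (5), this is at least $-\overline w\,4^{2-M}H^2$.

**Step 4: Part (ii).** It suffices to show $r_{M+1}=0$. Then $v(R_M)=u_M$, so $R_M$ is also $\frac12$-coherent and Proposition 3.2 applies to every group.

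If $M>2+\log_2\Lambda$, then (5) gives $r_{M+1}<\zeta$, so $R_{M+1}$ is empty.

If $M\ge d+1$ and $r_{M+1}>0$, then (4) gives $d+2$ vectors in $\mathbb R^d$ with pairwise negative inner products. This contradicts the classical bound of $d+1$ on the size of such a family. ∎

### C.4 Proofs of Theorem 4.2 and Corollary 4.3: Lower bounds

**Lemma C.1 (Obtuse directions).** For $L\ge2$ and $\epsilon>0$, there are unit vectors $e_1,\dots,e_L\in\mathbb R^{L-1}$ with
$$\langle e_i,e_j\rangle<-\epsilon(1+2\epsilon)^{-|i-j|}\qquad(i\ne j).$$

*Proof.* Let $A_{ij}=(1+2\epsilon)^{-|i-j|}$ for $i\ne j$, and $A_{ii}=0$. Let $D$ be the diagonal matrix of row sums. Summing two geometric series gives $D_{ii}<1/\epsilon$. The normalized graph Laplacian $D^{-1/2}(D-A)D^{-1/2}$ is positive semidefinite and singular, with unit diagonal. It is the Gram matrix of the required vectors. ∎

**The instance.** Take these vectors with $\epsilon=\frac12$. Fix an integer $B\ge8$ and a number $p_L\in(0,1)$. For $j=1,\dots,L$, create $B^{L-j}$ prompts of type $j$, with gradient $e_j$ and success probability $p_j$ given by
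$$1-p_j=(1-p_L)B^{-2(L-j)/(k-1)}.$$
There are $n<B^L/(B-1)$ prompts, all equally likely, and $H\le1$.

Type $j$ has mass $\mu_j=B^{L-j}/n$ and pass@$k$ weight $\omega_j=\omega_LB^{-2(L-j)}$. Therefore $\omega_j\mu_j^2=c_0$ for every $j$, where $c_0=\omega_L/n^2$. Put $b=B/8$. For $i<j$, we have $\omega_j\mu_i\mu_j=c_0B^{j-i}$, so
$$\frac{\omega_i+\omega_j}2\,\mu_i\mu_j\langle e_i,e_j\rangle\le-\frac{c_0}4\Big(\frac B2\Big)^{j-i}\le-bc_0 .$$

**A bound for every routing.** Let $\lambda_{aj}$ be the fraction of the mass of type $j$ sent to expert $a$. For both hard and soft routings, block $a$ of the pass@$k$ gradient is $\sum_j\lambda_{aj}\omega_j\mu_je_j$. Symmetrizing in $i$ and $j$ gives
$$\Gamma_{k,1}\le c_0\sum_a\Big[(1+b)\sum_j\lambda_{aj}^2-b\Big(\sum_j\lambda_{aj}\Big)^2\Big]\le c_0L\Big(1+b-\frac{bL}M\Big).\tag{6}$$
The last step uses $\lambda_{aj}^2\le\lambda_{aj}$, the identity $\sum_{a,j}\lambda_{aj}=L$, and Cauchy–Schwarz.

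**Part (i).** Take $L=2M+1$ and $B=8$. Then $n\le\frac87\,64^M\le2^{7M}$, and (6) gives $\Gamma_{k,1}\le-2c_0$. Choosing $p_L=1/k$ gives $\omega_L\ge k/e$. Hence
$$2c_0\ge\frac{98}{64e}\,k2^{-12M}\ge k2^{-12M-1}H^2.$$

**Part (ii).** Take $L=M+1$ and $B=8L$. The bracket on the right of (6) equals $-1/M$. ∎

**Proof of Corollary 4.3.** Here $\Lambda\le n$, and we may take $\overline w/\underline w=e^{(k-1)\Delta}$. Theorem 4.1 gives
$$M^\star\le\min\Big\{d+1,\ 3+\log_2n,\ 3+\frac{(k-1)\Delta}{\log4}\Big\}.$$
For the lower bound, let
$$M=\Big\lfloor\min\Big\{\frac d2,\ \frac{\log_2n}7,\ \frac{(k-1)\Delta}{12\log2}\Big\}\Big\rfloor.$$
If $M\ge1$, use the instance with $L=2M+1$, $B=8$ and $p_L=p_-$. It belongs to the class, because
$$1-p_1=(1-p_-)2^{-12M/(k-1)}\ge1-p_+.$$
By (6), it defeats every routing to $M$ experts. Thus $M^\star\ge M+1$, which also holds trivially when $M=0$. ∎

### C.5 Proof of Proposition 4.4: Both metrics improve

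The function $\bar J_k$ is a convex combination of $L_k$-smooth functions of the separate blocks, so it is $L_k$-smooth. The pass@$k$ gain therefore lies between $\frac34\eta\Gamma_{k,k}$ and $\frac54\eta\Gamma_{k,k}$. Cauchy–Schwarz gives $\Gamma_{k,k}\ge\|\nabla J_k(\theta)\|^2/M$, which proves the first inequality.

By Proposition 3.2 and $L_k\ge kL_1$, the pass@1 gain is at least
$$\eta\Gamma_{k,1}-\frac{L_1\eta^2}2\Gamma_{k,k}\ge\frac\eta{4k}\Gamma_{k,k}.$$
Comparing with the upper bound on the pass@$k$ gain proves the second inequality. ∎

### C.6 Proof of Theorem 4.5: Nearly private exchange rate

Let $\Omega(R)$ be the maximum of $\sum_l\|v(C_l)\|^2$ over partitions $(C_l)$ of $R$, with $\Omega(\emptyset)=0$. This function is superadditive on disjoint sets. By (1), $\zeta^2\le\Omega(R)\le4H^2$ for nonempty $R$.

Put $\beta=1-2\epsilon$. Given the remaining prompts $R$, choose $S\subseteq R$ maximizing
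$$\Phi(S)=\|v(S)\|^2+\beta\,\Omega(R\setminus S).$$
Make $S$ a group and continue with $R'=R\setminus S$.

**Step 1: Coherence.** For $T\subseteq S$,
$$\Phi(S)\ge\Phi(S\setminus T)\ge\|v(S\setminus T)\|^2+\beta\|v(T)\|^2+\beta\Omega(R').$$
By (2), this says $\langle v(T),v(S)\rangle\ge(1-\epsilon)\|v(T)\|^2$.

**Step 2: Progress.** Take a partition of $R'$ attaining $\Omega(R')$. Let $Q$ be the union of a random collection of its parts, each included independently with probability $\epsilon$. Then
$$\mathbb E\|v(Q)\|^2\ge\epsilon(1-\epsilon)\Omega(R'),\qquad \mathbb E\,\Omega(R\setminus Q)\ge\|v(S)\|^2+(1-\epsilon)\Omega(R').$$
The first bound keeps only the variance of $v(Q)$. The second partitions $R\setminus Q$ into $S$ and the unselected parts.

Substituting into $\Phi(S)\ge\mathbb E\Phi(Q)$ gives $2\epsilon\|v(S)\|^2\ge\epsilon^2\Omega(R')$. Hence
$$\Omega(R)\ge\|v(S)\|^2+\Omega(R')\ge(1+\epsilon/2)\,\Omega(R').$$
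The procedure therefore ends with $N$ groups, where $(1+\epsilon/2)^{N-1}\le4\Lambda^2$. Since $\log(1+\epsilon/2)\ge2\epsilon/5$, the upper bound follows.

**Step 3: Lower bound.** With the vectors of Lemma C.1, put $z_j=(1+2\epsilon)^{-j}e_j$. For $i<j$, we have $\langle z_i,z_j\rangle<-\epsilon\|z_j\|^2$. If $|S|\ge2$ and $j=\max S$, then $\langle z_j,v(S)\rangle<(1-\epsilon)\|z_j\|^2$. So every nonempty $(1-\epsilon)$-coherent group is a singleton.

All cross terms are negative, which gives $H^2\le\sum_j\|z_j\|^2\le\|z_1\|^2/\epsilon$. This is the stated bound on $\Lambda$. When $\epsilon=\frac12$, adding $z_j$ to a nonempty sum of earlier vectors shortens that sum. Hence $H=\|z_1\|$ and $\Lambda=2^{L-1}$. ∎

### C.7 Proof of Theorem 4.6: All budgets at once

**Step 1: Reduction to prefixes.** Number the prompts $1,\dots,n$ by nondecreasing success probability, and write $[s]=\{1,\dots,s\}$. A nonzero gradient implies $0<p_\theta(x)<1$. Thus each $w_k$ is positive and nonincreasing in this order.

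For a routing, let $P_s$ be the vector whose block for group $S$ is $v(S\cap[s])$. Summation by parts expresses $\nabla\bar J_k(\Theta_0)$ as a nonnegative combination of the $P_s$, with a positive coefficient on $P_n$. It suffices to achieve $\langle P_s,P_t\rangle>0$ for all $s\le t$.

**Step 2: Difficulty intervals.** We divide $[n]$ into consecutive intervals $B_1,\dots,B_N$. Write $h_j=h(B_j)$ and $E_j=\sum_{i\le j}h_i^2$.

Set $B_1=\{1\}$. For $j\ge2$, let $B_j$ be the longest interval that starts at the next prompt and satisfies $h(B_j)^2\le E_{j-1}/8$. If no nonempty interval qualifies, let $B_j$ be that prompt alone.

For $2\le j<N$, the set $B_j\cup B_{j+1}$ has squared radius greater than $E_{j-1}/8$. By subadditivity,
$$h_j^2+h_{j+1}^2\ge\tfrac12(h_j+h_{j+1})^2>E_{j-1}/16.$$
So $E_{j+1}\ge\frac{17}{16}E_{j-1}$. Since $\zeta^2\le E_1\le E_N\le4H^2$ by (1), we obtain
$$N=O(\log(2\Lambda)),\qquad\sum_{i\le j}E_i\le34E_j.\tag{7}$$

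**Step 3: Peeling from easy to hard.** Put $\ell_j=\sqrt{E_j}/32$, $\ell_0=0$ and $Y_{N+1}=\emptyset$. For $j=N,N-1,\dots,1$, form the pool $Q_j=B_j\cup Y_{j+1}$. Peel groups from it until the leftover set $Y_j$ satisfies $h(Y_j)\le\ell_{j-1}$. Call these the groups of stage $j$.

Every group is $\frac12$-coherent, and $Y_1$ is empty. By construction,
$$Q_j\subseteq B_j\cup\dots\cup B_N,\qquad h(Y_{j+1})\le\ell_j,\qquad h(Q_j)\le h_j+\ell_j\le33\ell_j.$$
Apply (5) within each pool. Stage $j\ge2$ creates at most $3+\log_2(33\ell_j/\ell_{j-1})$ groups, and stage 1 creates at most $3+\log_2\Lambda$. The logarithms telescope, so the total is $O(\log(2\Lambda))$ by (7).

**Step 4: Completed intervals contribute positively.** Fix $s\le t$. Let $q\ge1$ be the number of intervals contained in $[s]$. A group $S$ contributes $\langle a_S,b_S\rangle$ to $\langle P_s,P_t\rangle$, where
$$a_S=v(S\cap[s]),\qquad b_S=v(S\cap[t]).$$
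We expand each contribution by (3).

Consider a stage $j\le q$. The sets $S\cap(s,t]$ are disjoint subsets of $Y_{j+1}$. By (1), the negative terms in (3) have total size at most $\ell_j^2$.

The first group $S$ of this stage has $\|v(S)\|=h(Q_j)\ge h_j$. Both $a_S$ and $b_S$ lie within $\ell_j$ of $v(S)$, since the omitted prompts belong to $Y_{j+1}$. Its positive term in (3) is therefore at least $\frac12h_j^2-\ell_j^2$.

Thus stage $j$ contributes at least $\frac12h_j^2-2\ell_j^2$. This also holds if the stage creates no group, because then $h_j\le\ell_{j-1}\le\ell_j$. By (7), stages $1,\dots,q$ together contribute at least
$$\Big(\frac12-\frac{68}{1024}\Big)E_q>0.43\,E_q.$$

**Step 5: The remaining stages.** A stage whose pool misses $[s]$ contributes zero. The only other possibility is stage $q+1$, when $B_{q+1}$ meets $[s]$ without being contained in it. This interval is then not a singleton, so $h_{q+1}^2\le E_q/8$. By (1) and (3), the stage contributes at least
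$$-h(Q_{q+1})^2\ge-\Big(\sqrt{1/8}+\frac{\sqrt{9/8}}{32}\Big)^2E_q>-0.15\,E_q.$$
Hence $\langle P_s,P_t\rangle>0.28\,E_q>0$. ∎

### C.8 Proof of Proposition 4.7: Polynomial time

Start with singletons. While two groups $S,T$ satisfy
$$\|v(T)\|\le\|v(S)\|\quad\text{and}\quad\langle v(S),v(T)\rangle>-\tfrac14\|v(T)\|^2,$$
merge them. Then repeatedly expel from the merged group any prompt whose gradient has negative inner product with the group's current sum. Each expelled prompt becomes a singleton.

An expulsion lengthens the sum. After each round, every group is therefore $0$-coherent and has a sum of norm at least $\zeta$. A merge satisfies
$$\|v(S\cup T)\|^4\ge\big(\|v(S)\|^2+\tfrac12\|v(T)\|^2\big)^2\ge\|v(S)\|^4+\tfrac54\|v(T)\|^4.$$
Each round thus raises $\sum_S\|v(S)\|^4$ by at least $\zeta^4/4$. By (1), this potential is at most $4H^4$. So there are at most $16\Lambda^4$ rounds, each using polynomially many operations on the Gram matrix.

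At termination, order the $M$ group sums by decreasing norm. They satisfy Lemma 3.3 with $c=\frac14$. Hence $\zeta\le4(3/2)^{2-M}H$, and $M\le6+2\log_2\Lambda$.

It remains to remove $\Lambda$ from the running time, and we may assume $n\ge2$. First divide the prompts into classes. Each class takes the smallest remaining value of $\|z_x\|$ and all values at most $n$ times as large. There are at most $\min\{n,1+\log\Lambda/\log n\}$ classes, each with dynamic range at most $n^2$.

Running the algorithm on each class takes $\operatorname{poly}(n)$ operations in total and gives $O(\log n+\log\Lambda)$ groups. Finally, (1) implies $n\le4\Lambda^2$. ∎

### C.9 Proof of Proposition 4.8: Limits of routing

**(i)** Take $M+1$ equally likely prompts with weights $w_k=ki/(M+2)$ for $i=1,\dots,M+1$. The rule puts two of them together, say with weights $w<w'$. Give these the scalar values $z=1$ and $z'=-(w+w')/(2w')$, and give the others zero gradient. Then $H=1$ and
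$$\Gamma_{k,1}=(w+w'z')(1+z')=-\frac{(w'-w)^2}{4w'}\le-\frac k{4(M+2)^2}.$$

**(ii)** Join two unit vectors of $\mathbb R^d$ when their inner product is negative, and let $\chi_d$ be the chromatic number of this graph. We use two published facts.

- A closed subset of the sphere with angular diameter at most $\pi/2$ has at most the measure of a cap of radius $\pi/4$ [15].
- Caps of this radius cover the sphere with density $O(d\log d)$ [16].

Such a cap has normalized measure $2^{-(1/2+o(1))d}$ and contains no edge. Applying the first fact to the closures of the colour classes, and the second to construct a colouring, gives $\chi_d=2^{(1/2+o(1))d}$.

Routing by the colour of $g(x)/\|g(x)\|$ makes every $\Gamma_{k,m}$ nonnegative. So $\chi_d$ experts suffice.

Conversely, a graph is $r$-colourable whenever all its finite subgraphs are [14]. Some finite set of unit vectors $e_1,\dots,e_n$ therefore needs $\chi_d$ colours. For $\tau\in(0,1)$, give prompt $i$ gradient $e_i$, failure probability $\tau^{2i}$, and mass proportional to $\tau^{i^2-2in}$.

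At budget $k=n-l+1$, the mass of prompt $i$ times its weight is proportional to $\tau^{(i-l)^2}$. As $\tau\to0$, the normalized routed gradient tends to $e_l$, placed in the block of prompt $l$'s expert.

A routing with fewer than $\chi_d$ experts puts some obtuse pair together. The two corresponding budgets conflict for small $\tau$. There are finitely many routings, so one value of $\tau$ defeats them all.

**(iii)** Here $g(x)=p_\theta(x)(1-p_\theta(x))\psi_x$, so the condition is sufficient.

Suppose that $x$ and $y$ share an expert and $\langle\psi_x,\psi_y\rangle<0$. Choose $\theta_A$ with $\theta_A^\top\psi_x=2A$ and $\theta_A^\top\psi_y=-3A$. By the independence assumption, some vector $u$ is orthogonal to $\psi_x$ and $\psi_y$ but to no other feature.

At $\theta_A+su$, the gradients of all other prompts vanish as $s\to\infty$. Thus $\Gamma_{k,1}$ tends to the contribution of $x$ and $y$ alone.

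As $A\to\infty$, the pass@1 coefficients of $\psi_x$ and $\psi_y$ are asymptotic to $\mathcal D(x)e^{-2A}$ and $\mathcal D(y)e^{-3A}$. Their pass@$k$ coefficients are asymptotic to $k\mathcal D(x)e^{-2kA}$ and $k\mathcal D(y)e^{-3A}$. Since $k\ge2$, the contribution equals
$$k\,\mathcal D(x)\mathcal D(y)\,e^{-5A}\big(\langle\psi_x,\psi_y\rangle+o(1)\big).$$
Taking $A$ large and then $s$ large gives $\Gamma_{k,1}<0$. ∎
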